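\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\III}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Insuring against repeated loss of evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Sceptic tests Forecaster in a sequence of studies, reinvesting his capital.
  His evidence can be exaggerated by selecting some studies in hindsight,
  replacing their final results by their peaks, and maximizing over time.
  For studies of one round this amounts to deleting the worst rounds.
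  We characterize the increasing functions of the exaggerated capital,
  one for each number of selected studies,
  that a rival gambler can secure simultaneously.
  The condition is a bound on one expectation for a Poisson process;
  when no study is selected, it is the integral test of Dawid et al.
  We obtain a sharp extension of Ville's inequality,
  and we show by an example that the Poisson condition is not sufficient
  for guarantees that depend jointly on two degrees of exaggeration.
\end{abstract}

\section{Introduction}

A Sceptic who bets against Forecaster,
starting from one unit and never risking debt,
may present his capital $\K_n$ as evidence against the forecasts \cite{SV}.
He may not present his record $\K^*_n:=\max_{i\le n}\K_i$,
but Dawid, de Rooij, Shafer, Shen, Vereshchagin, and Vovk \cite{insuring}
found exactly how much of the record can be kept.
For an increasing $F\ge0$,
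a Rival Sceptic who watches the bets can maintain capital $\K'_n\ge F(\K^*_n)$
if and only if
\begin{equation}\label{eq:old}
  \int_1^\infty \frac{F(y)}{y^2}\,\dd y\le1.
\end{equation}

This protects the evidence gathered before a collapse,
but not the evidence gathered after it.
When the results of successive studies are multiplied, as in \cite{safe},
one study that ends badly can hide all later successes from $\K^*_n$.
We ask how far the insurance can be extended to cover such losses.

Suppose that in up to $k$ of the completed studies
we report the peak in place of the final result.
Let $\K^{(k)}_n$ be the largest capital that can be reported in this way at time $n$,
and set
\[
  \M^{(k)}_n:=\max_{i\le n}\K^{(k)}_i ,
\]
so that $\M^{(0)}_n=\K^*_n$.
The studies are selected in hindsight, there is no bound on how many are available,
and $k$ itself may be chosen in hindsight.
Rival Sceptic's goal is therefore
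\begin{equation}\label{eq:goal}
  \K'_n\ge F_k\bigl(\M^{(k)}_n\bigr)
  \quad\text{for all $k\ge0$ and $n\ge0$},
\end{equation}
where $F_k:[1,\infty)\to[0,\infty)$ are increasing.
Our main result, Theorem~\ref{thm:main}, says that he can achieve it if and only if
\begin{equation}\label{eq:new}
  \Expect\sup_{k\ge0}F_k\bigl(e^{T_k}\bigr)\le1,
\end{equation}
where $T_0<T_1<\cdots$ are the arrival times of a Poisson process of rate $1$.
It also identifies the guarantees that cannot be improved.
The condition remains necessary when every study has just one round.
One consequence is that dividing the reported capital by a constant
for each selected study permits an unbounded guarantee
exactly when the constant exceeds $e$.
Section~\ref{sec:insuring} treats guarantees involving the current capital
and the deletion of stretches of consecutive rounds.
Section~\ref{sec:joint} shows that \eqref{eq:new} does not extend,
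even up to a constant factor,
to general increasing functions of $(\M^{(0)}_n,\M^{(1)}_n)$.

The measure-theoretic form of \eqref{eq:old} is in \cite{SSVV}.
Later work describes the guarantees that depend on the record and the current capital
\cite{lookbacks} or on one upcrossing \cite{KV},
and applies \eqref{eq:old} to changes of filtration \cite{CR}
and to multiple testing \cite{carefree}.
The closest result we know is Proposition~2.5
of Tavyrikov, Goeman, and de Heide \cite{TGH}:
if finitely many test supermartingales move one at a time,
every monotone test that is valid for independent p-values
is valid for the reciprocals of their maxima.
This covers studies named in advance.
We explain after Corollary~\ref{cor:ville}
how it can also be made to give our tail bound for one fixed $k$.
For all $k$ at once a different argument is needed,
since, by Section~\ref{sec:joint},
the sequence $(\M^{(k)}_n)_k$ need not be stochastically dominated by $(e^{T_k})_k$.

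We borrow two ideas.
One is to stop strategies at thresholds and mix them \cite{EFKT,SV,insuring}.
The other is to use the probability of success in an extremal model
as a capital process \cite{DS,TGH}.
The new ingredient is an inequality for Poisson boundary-crossing probabilities,
Lemma~\ref{lem:poisson}.

Throughout, ``increasing'' means non-decreasing,
$\ln0:=-\infty$, $\inf\emptyset:=\infty$, and $\III$ denotes an indicator.
We fix independent standard exponential variables $\xi_0,\xi_1,\ldots$ and write
\[
  T_k:=\xi_0+\dots+\xi_k,\qquad T_{-1}:=0,\qquad Y_k:=e^{T_k}.
\]
These variables are auxiliary: the game makes no stochastic assumption about Reality.

\section{Calibrating selectively exaggerated evidence}
\label{sec:calibrating}

Let $\XXX$ be a set of outcomes with at least two elements, called $0$ and $1$.
As in \cite{insuring}, a forecast is an \emph{outer probability content}:
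a functional $\EEE$ on extended real functions on $\XXX$
that is monotone, positively homogeneous, and subadditive,
and satisfies $\EEE(c)=c$ for real constants $c$.
Nothing essential is lost by thinking of $\EEE$ as an expectation.
Our strategies use only the property
\begin{equation}\label{eq:affine}
  \EEE(g)\le1\ \Longrightarrow\ \EEE(A+Bg)\le A+B,
  \qquad A,B\in[0,\infty).
\end{equation}

\medskip
\noindent\textbf{Protocol 1.} Competitive scepticism in a sequence of studies
\begin{tabbing}
\quad\=\quad\=\kill
\>$\K_0:=1$, $\K'_0:=1$, and the first study is opened\\
\>\textbf{for} $n=1,2,\ldots$\\
\>\>Forecaster announces an outer probability content $\EEE_n$\\
\>\>Sceptic announces $g_n:\XXX\to[0,\infty)$ with $\EEE_n(g_n)\le1$\\
\>\>Rival Sceptic announces $f'_n:\XXX\to[0,\infty]$ with $\EEE_n(f'_n)\le\K'_{n-1}$\\
\>\>Reality announces $x_n\in\XXX$\\
\>\>$r_n:=g_n(x_n)$, $\K_n:=\K_{n-1}r_n$, and $\K'_n:=f'_n(x_n)$\\
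\>\>Sceptic either continues the open study or closes it and opens another
\end{tabbing}

\noindent
All moves are public.
The last line is an addition to the protocol of \cite{insuring};
the other change is that Sceptic's gambles are finite and stated per unit of capital.

A study consisting of rounds $s+1,\ldots,t$ has \emph{result} $r_{s+1}\cdots r_t$
and \emph{peak} $\max_{s\le i\le t}r_{s+1}\cdots r_i$.
Empty products equal $1$, so the peak is at least $1$.
At the end of round $n$,
let $R_j$ and $R^*_j$ be the results and peaks of the closed studies,
and let $W_n$ and $W^*_n$ be those of the open study so far.
For a set $S$ of closed studies put
\[
  \Pi_n(S):=\prod_{j\in S}R^*_j\prod_{j\notin S}R_j,
\]
the second product being over the other closed studies, and define
\[
  \K^{(k)}_n:=W_n\max_{|S|\le k}\Pi_n(S).
\]
If a study is closed after every round,
$\K^{(k)}_n$ is the largest product obtainable from $r_1,\ldots,r_n$
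by deleting at most $k$ factors.

A sequence $F=(F_0,F_1,\ldots)$ of increasing functions $[1,\infty)\to[0,\infty)$
is a \emph{selection calibrator} if Rival Sceptic has a strategy ensuring \eqref{eq:goal}.
It is \emph{dominated} by $G$ if $F_k\le G_k$ for all $k$,
and it is \emph{admissible} if no other selection calibrator dominates it.

\begin{theorem}\label{thm:main}
  Let $F_k:[1,\infty)\to[0,\infty)$, $k\ge0$, be increasing,
  and set $Z:=\sup_kF_k(Y_k)$.
  \begin{enumerate}
  \item
    $F$ is a selection calibrator if and only if $\Expect Z\le1$.
    The condition is necessary even if every study has one round
    and Sceptic's capital never vanishes.
  \item
    Every selection calibrator is dominated by an admissible one.
  \item
    $F$ is an admissible selection calibrator if and only if $\Expect Z=1$,
    every $F_k$ is right-continuous, $F_0\ge F_1\ge\cdots$,
    and $F_k(1)=\essinf Z$ for all $k$.
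  \end{enumerate}
\end{theorem}

\begin{proof}
  A \emph{boundary} is an increasing sequence $b=(b_0,b_1,\ldots)$ in $(-\infty,\infty]$.
  Its crossing probability is
  \[
    V(b):=\Prob\{T_k\ge b_k\text{ for some }k\ge0\}.
  \]
  For $v\in[0,\infty)$ define the boundaries $\sigma b$ and $b\circ v$ by
  \[
    (\sigma b)_k:=b_{k+1},
    \qquad
    (b\circ v)_k:=\min(b_k-\ln v,\ b_{k+1}).
  \]
  Then $V(\sigma b)\le V(b)$, and $b\circ v=b-\ln v$ when $v\ge1$.
  Lemma~\ref{lem:poisson} below states that, if $b_0>0$,
  \begin{equation}\label{eq:key}
    V(b\circ v)\le V(\sigma b)+v\bigl(V(b)-V(\sigma b)\bigr).
  \end{equation}

  \emph{One boundary.}
  Fix a boundary $a$.
  We show how to turn capital $V(a)$ into $1$
  as soon as $\ln\K^{(k)}_n\ge a_k$ for some $k$.
  At the end of round $n$ set
  \begin{equation}\label{eq:state}
    b^n_m:=\min_S\Bigl(a_{m+|S|}-\ln\bigl(W^*_n\Pi_n(S)\bigr)\Bigr),\quad m\ge0,
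    \qquad
    v_n:=\frac{W_n}{W^*_n},
  \end{equation}
  where $S$ ranges over all sets of closed studies.
  Then $b^n$ is a boundary and $(b^0,v_0)=(a,1)$.
  With $v:=v_{n-1}r_n$ we have
  \begin{equation}\label{eq:update}
    (b^n,v_n)=
    \begin{cases}
      (b^{n-1},\,v) & \text{if $v\le1$ and the study is continued,}\\
      (b^{n-1}\circ v,\,1) & \text{otherwise.}
    \end{cases}
  \end{equation}
  Indeed, if $v>1$, the peak of the open study is multiplied by $v$,
  which subtracts $\ln v$ from every entry of the boundary.
  When a study is closed with its result a fraction $v\le1$ of its peak,
  the sets $S$ that omit it give the first term in the definition of $b\circ v$,
  and those that contain it give the second.
  In particular, closing a study at its peak makes no further change.

  Let $\tau$ be the first $n\ge0$ with $b^n_0\le0$.
  Since $a$ is increasing, \eqref{eq:state} shows that
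  \begin{equation}\label{eq:stopped}
    \ln\M^{(k)}_n\ge a_k\text{ for some }k
    \ \Longrightarrow\ \tau\le n.
  \end{equation}
  Define a reserve $\alpha_n\ge0$ and a stake $\beta_n\ge0$ by
  \[
    (\alpha_n,\beta_n):=
    \begin{cases}
      \bigl(V(\sigma b^n),\ v_n(V(b^n)-V(\sigma b^n))\bigr) & \text{if }n<\tau,\\
      (1,0) & \text{if }n\ge\tau.
    \end{cases}
  \]
  We claim that
  \begin{equation}\label{eq:super}
    \alpha_0+\beta_0=V(a),
    \qquad
    \alpha_n+\beta_n\le\alpha_{n-1}+\beta_{n-1}r_n.
  \end{equation}
  The equality holds because $v_0=1$ and $V(b)=1$ whenever $b_0\le0$.
  The inequality is trivial for $n>\tau$, so let $1\le n\le\tau$.
  In the first case of \eqref{eq:update} we have $n<\tau$, and the two sides are equal.
  In the second, $\alpha_n+\beta_n=V(b^{n-1}\circ v)$, whether or not $n=\tau$,
  and \eqref{eq:key} applies.

  \emph{Sufficiency in part 1.}
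  For $z>0$ define a boundary $a(z)$ by
  \[
    a_k(z):=\ln\inf\{y\ge1: F_j(y)>z\text{ for some }j\ge k\}.
  \]
  If $F_k(Y_k)>z$, then $T_k\ge a_k(z)$.
  If $T_k>a_k(z)$, then $F_j(Y_j)\ge F_j(Y_k)>z$ for some $j\ge k$.
  As the $T_k$ have no atoms,
  \begin{equation}\label{eq:level}
    V(a(z))=\Prob\{Z>z\}.
  \end{equation}
  Apply the construction above to each $a(z)$ and set
  \[
    A_n:=\int_0^\infty\alpha_n(z)\,\dd z,
    \qquad
    B_n:=\int_0^\infty\beta_n(z)\,\dd z.
  \]
  The integrands are Borel,
  because $b^n$ and $\tau$ increase with $z$ and $v_n$ does not depend on $z$.
  By \eqref{eq:super} and \eqref{eq:level},
  \[
    A_0+B_0=\Expect Z\le1,
    \qquad
    A_n+B_n\le A_{n-1}+B_{n-1}r_n;
  \]
  in particular, all these integrals are finite.
  Let Rival Sceptic play $f'_n:=A_{n-1}+B_{n-1}g_n$.
  Then $\K'_n\ge A_n+B_n$ for all $n$, and the moves are legal by \eqref{eq:affine}.
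  If $z<F_k(\M^{(k)}_n)$, then $a_k(z)\le\ln\M^{(k)}_n$,
  and so $\alpha_n(z)=1$ by \eqref{eq:stopped}.
  Hence $\K'_n\ge A_n\ge F_k(\M^{(k)}_n)$.
  Note that the strategy needs initial capital only $\Expect Z$.

  \emph{Necessity in part 1.}
  For $\delta\in(0,1)$ set $p:=(1-\delta)/(e^\delta-\delta)$.
  In a \emph{slow round}, Forecaster announces $\EEE(f):=pf(1)+(1-p)f(0)$,
  and Sceptic announces $g(1):=e^\delta$ and $g(x):=\delta$ for $x\ne1$,
  so that $\EEE(g)=1$.
  Reality draws the outcome according to the forecast, and Sceptic closes the study.
  Let all rounds be slow.
  Any strategy for Rival Sceptic makes $\K'$ a nonnegative supermartingale,
  so \eqref{eq:goal} implies $\Expect\sup_kF_k(\M^{(k)}_n)\le1$.

  Let $N_k$ be the number of $1$s before the $(k+1)$st $0$.
  Selecting the first $k$ losing rounds gives $\M^{(k)}_n\ge e^{\delta N_k}$
  for all large $n$.
  By monotone convergence,
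  \[
    \Expect\sup_kF_k\bigl(e^{\delta N_k}\bigr)\le1.
  \]
  The sequence $(N_k)$ has the same law as
  $\bigl(\sum_{j\le k}\lfloor\xi_j/\lambda\rfloor\bigr)$, where $\lambda:=-\ln p$.
  As $\delta\to0$ we have $\lambda/\delta\to1$,
  so in this representation $\delta N_k\to T_k$ for every $k$.
  Almost surely each $F_k$ is continuous at $Y_k$,
  and Fatou's lemma gives $\Expect Z\le1$.

  \emph{Parts 2 and 3.}
  Suppose that $F$ satisfies the conditions of part~3, that $G$ dominates $F$,
  and that $F_k(y)<z<G_k(y)$ for some $k$, $y$, and $z$.
  Write $a:=a(z)$.
  Since $z>\essinf Z$, \eqref{eq:level} gives $V(a)<1$; in particular, $a_0>0$.
  Right-continuity and $F_k\ge F_{k+1}\ge\cdots$ give $a_k>\ln y$.
  Choose $t\in(\ln y,a_k)$.
  As $T_m\to\infty$ almost surely, there is $m\ge k$ such that
  $\Prob\{T_m\ge t,\ T_j<a_j\text{ for all }j\}>0$.
  The two events
  \[
    \{t+T_j-T_m<a_j\text{ for all }j>m\},
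    \qquad
    \{T_{k-1}<a_0,\ \ln y\le T_k\le T_m<t\}
  \]
  therefore both have nonzero probability, and they are independent.
  On their intersection $T_j<a_j$ for all $j$, so that $Z\le z<G_k(Y_k)$.
  Thus $\Expect\sup_jG_j(Y_j)>1$, and $G$ is not a selection calibrator.
  This proves that $F$ is admissible.

  Now let $F$ be any selection calibrator and put $H_k:=\sup_{j\ge k}F_j$.
  Then $H_k(Y_k)\le Z$, which shows in particular that $H_k$ is finite.
  Set
  \[
    \hat F_k(y):=\max\bigl(H_k(y+),\ \essinf Z\bigr)+1-\Expect Z.
  \]
  Almost surely $H_k(Y_k+)=H_k(Y_k)$ for all $k$,
  so $\sup_k\hat F_k(Y_k)=Z+1-\Expect Z$.
  Hence $\hat F$ satisfies the conditions of part~3, and it dominates $F$.
  This proves part~2.
  If $F$ is admissible, then $F=\hat F$, which completes part~3.
\end{proof}

We still owe the proof of \eqref{eq:key}.
Its main case is that of a partial loss, $0<v<1$,
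after which Rival Sceptic cannot tell whether the study will be selected.

\begin{lemma}\label{lem:poisson}
  Inequality \eqref{eq:key} holds for every boundary $b$ with $b_0>0$
  and every $v\in[0,\infty)$.
\end{lemma}

\begin{proof}
  For $v=0$ and $v=1$ it is an equality.
  Let $v=e^t$ with $t>0$.
  Given $\xi_0\ge t$, the sequence $(T_k-t)$ has the original law of $(T_k)$,
  so the conditional probability of crossing $b$ is $V(b-t)$.
  Given $\xi_0<t$, it is at least $V(\sigma b)$,
  since $T_{k+1}\ge\xi_1+\dots+\xi_{k+1}$.
  Therefore
  \[
    V(b)\ge e^{-t}V(b-t)+(1-e^{-t})V(\sigma b),
  \]
  which is \eqref{eq:key}.

  Let $v=e^{-s}$ with $s>0$.
  If we replace $b_k$ by $\infty$ for $k>N$ and let $N\to\infty$,
  all the probabilities in \eqref{eq:key} converge to their original values.
  So we may assume that only finitely many $b_k$ are finite.
  For $t\ge0$ consider the events
  \[
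    D:=\{T_k<b_{k+1}\text{ for all }k\ge0\},
    \qquad
    C_t:=D\cap\{T_k\ge b_k+t\text{ for some }k\ge0\}.
  \]
  We have $V(\sigma b)=1-\Prob(D)$ and
  \[
    V(b\circ v)-V(\sigma b)=\Prob(C_s),
    \qquad
    V(b)-V(\sigma b)=\Prob(C_0),
  \]
  so we must show that $\Prob(C_s)\le e^{-s}\Prob(C_0)$.
  Partition $C_t$ according to the \emph{last} crossing:
  \[
    C_{t,m}:=D\cap\{T_m\ge b_m+t,\ T_k<b_k+t\text{ for all }k>m\}.
  \]
  On $C_{s,m}$ we have $T_{m-1}<b_m$,
  by the definition of $D$ if $m\ge1$ and by $b_0>0$ if $m=0$.
  Hence $\xi_m>s$.
  Subtracting $s$ from $\xi_m$ leaves $T_k$ unchanged for $k<m$
  and lowers it by $s$ for $k\ge m$,
  so it maps $C_{s,m}$ into $C_{0,m}$.
  Given $\xi_m>s$, the modified sequence again consists
  of independent standard exponential variables.
  It follows that $\Prob(C_{s,m})\le e^{-s}\Prob(C_{0,m})$,
  and we sum over $m$.
\end{proof}

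Here are two examples.
If $F_k=\Phi$ for one $k$ and all the other $F_j$ vanish,
\eqref{eq:new} becomes
\begin{equation}\label{eq:fixed}
  \Expect\Phi(Y_k)=\int_1^\infty\frac{\Phi(y)}{y^2}\,\frac{(\ln y)^k}{k!}\,\dd y\le1.
\end{equation}
For $k=0$ this is \eqref{eq:old}.
Equality holds for $\Phi(y)=\gamma^{k+1}y^{1-\gamma}$, $\gamma\in(0,1)$.

Next let $F_k(y)=\Phi(y/\rho^k)$,
where $\rho>1$ and $\Phi:(0,\infty)\to[0,\infty)$ is increasing.
If $\rho\le e$, the random walk $T_k-k\ln\rho$ is almost surely unbounded above,
and \eqref{eq:new} forces $\Phi\le1$.
If $\rho>e$, let $\theta\in(0,1)$ solve $\rho^{-\theta}=1-\theta$,
and let $\nu_t$ count the arrivals up to time $t$.
Then $(e^t\rho^{-\nu_t})^\theta$ is a martingale
that has no upward jumps and tends to $0$.
Optional stopping gives $\Prob\{\max_kY_k/\rho^k>y\}=y^{-\theta}$ for $y\ge1$,
and \eqref{eq:new} becomes
\[
  \theta\int_1^\infty\frac{\Phi(y)}{y^{1+\theta}}\,\dd y\le1.
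\]
More generally, some unbounded $\Phi$ makes $F_k(y)=\Phi(ye^{-\pi_k})$
a selection calibrator exactly when $\sup_k(T_k-\pi_k)<\infty$ almost surely.
If $\pi_k=k+\kappa\sqrt{2k\ln\ln k}$ for large $k$,
the law of the iterated logarithm shows that this holds for $\kappa>1$
and fails for $\kappa<1$.

The construction for one boundary also extends Ville's inequality \cite{ville}.

\begin{corollary}\label{cor:ville}
  Let $r_n\ge0$ be random variables adapted to a filtration $(\mathcal F_n)$,
  with $\Expect(r_n\mid\mathcal F_{n-1})\le1$,
  and let the studies be closed at stopping times.
  For any thresholds $1\le y_0\le y_1\le\dots\le\infty$,
  \[
    \Prob\bigl\{\K^{(k)}_n\ge y_k\text{ for some $k$ and $n$}\bigr\}
    \le
    \Prob\{Y_k\ge y_k\text{ for some }k\}.
  \]
  For every choice of thresholds the bound is the best possible,
  even for independent identically distributed $r_n$ and studies of one round.
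\end{corollary}

\begin{proof}
  Take $a_k:=\ln y_k$.
  By \eqref{eq:super}, $\alpha_n+\beta_n$ is a nonnegative supermartingale
  that starts from $V(a)$ and equals $1$ from time $\tau$ on.
  So $\Prob\{\tau<\infty\}\le V(a)$, and \eqref{eq:stopped} gives the bound.
  Slow rounds approach it as $\delta\to0$, since $\delta N_k\to T_k$.
\end{proof}

For one fixed $k$ and $y\ge1$ we obtain
\begin{equation}\label{eq:fisher}
  \Prob\bigl\{\K^{(k)}_n\ge y\text{ for some }n\bigr\}
  \le\frac1y\sum_{j=0}^k\frac{(\ln y)^j}{j!},
\end{equation}
which is Fisher's formula for combining $k+1$ independent p-values.
This special case can also be reduced to \cite[Proposition~2.5]{TGH}.
Distribute the studies among $k+1$ accounts,
giving each new study to an account that holds none of the (at most) $k$ closed studies
with the largest ratios $R^*_j/R_j$, ties being resolved in favour of earlier studies.
The accounts move one at a time,
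and $\K^{(k)}_n$ is at most the product of their maxima.
The accounts depend on $k$, so this argument handles only one $k$ at a time.

\section{Insuring against bad studies and bad stretches}
\label{sec:insuring}

Rival Sceptic may want to keep a share of Sceptic's actual capital as well.
The trade-off found in Corollary~1 of \cite{insuring} persists.

\begin{corollary}
  Let $c\ge0$, and let $F$ and $Z$ be as in Theorem~\ref{thm:main}.
  Rival Sceptic can ensure $\K'_n\ge c\K_n+F_k(\M^{(k)}_n)$ for all $k$ and $n$
  if and only if $\Expect Z\le1-c$.
\end{corollary}

\begin{proof}
  For sufficiency, add $c\K_{n-1}g_n$ to the moves constructed for Theorem~\ref{thm:main}.
  For necessity, use slow rounds as before, noting that $\Expect\K_n=1$.
\end{proof}

A guarantee may also involve the current exaggerated capital $\K^{(k)}_n$.
For $k=0$ such guarantees are described by Theorem~4.1 of \cite{lookbacks}.
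The next result, whose proof borrows the use of a concave majorant from there,
treats any fixed $k\ge1$.

\begin{theorem}\label{thm:current}
  Let $k\ge1$, and let $G(m,y)\in[0,\infty)$, defined for $m\ge1$ and $0\le y\le m$,
  be increasing in $m$.
  Rival Sceptic can ensure $\K'_n\ge G(\M^{(k)}_n,\K^{(k)}_n)$ for all $n$
  if and only if
  \begin{equation}\label{eq:current}
    G(m,y)\le\Phi(m)+y\int_{(m,\infty)}\frac{\dd\Phi(u)}{u}
  \end{equation}
  for some increasing right-continuous $\Phi:[1,\infty)\to[0,\infty)$
  satisfying \eqref{eq:fixed}.
\end{theorem}

\begin{proof}
  Given $\Phi$, use the strategy of Theorem~\ref{thm:main}
  with $F_k:=\Phi$ and $F_j:=0$ for $j\ne k$.
  Put $u(z):=\inf\{y:\Phi(y)>z\}$.
  Then $a_j(z)=\ln u(z)$ for $j\le k$ and $a_j(z)=\infty$ for $j>k$.
  If $u(z)\le\M^{(k)}_n$, then $\alpha_n(z)=1$.
  Otherwise $\alpha_n(z)+\beta_n(z)\ge\K^{(k)}_n/u(z)$.
  This is clear for $n\ge\tau$, and for $n<\tau$ it follows from
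  \[
    \alpha_n+\beta_n\ge v_nV(b^n)\ge v_ne^{-b^n_0}=\K^{(k)}_n/u(z).
  \]
  The set $\{z>0:u(z)\le m\}$ has Lebesgue measure $\Phi(m)$ for every $m\ge1$,
  so integration over $z$ gives the right-hand side of \eqref{eq:current}.

  Conversely, suppose that $G$ can be ensured.
  For $m\ge1$ and $y\ge0$ let
  \[
    U(m,y):=\sup\Expect\,G\bigl(\max(m,X_0,\ldots,X_N),\,X_N\bigr),
  \]
  the supremum being over nonnegative martingales on finite binary trees with $X_0=y$.
  Prefixing one fair step to two such martingales,
  and using the monotonicity of $G$ in $m$,
  shows that $U(m,\cdot)$ is concave.
  Put $\phi:=U(1,\cdot)$; then $U(m,y)=\phi(y)$ for $y\ge m$.

  Play slow rounds up to and including the $k$th $0$.
  At that moment $\K^{(k)}=\M^{(k)}=e^{\delta N_{k-1}}$.
  In the next study, which he leaves open,
  Sceptic and Forecaster can make $\K^{(k)}$ follow any of the above martingales
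  starting from this value.
  So Rival Sceptic must hold at least $\phi(e^{\delta N_{k-1}})$,
  and optional stopping gives $\Expect\phi(e^{\delta N_{k-1}})\le1$.
  In particular $\phi(1)<\infty$, so by concavity $\phi$ and $U$ are finite.
  Letting $\delta\to0$ gives $\Expect\phi(Y_{k-1})\le1$.

  Let $\phi_+\ge0$ be the right derivative of $\phi$.
  It tends to $0$ at infinity, because $\Expect Y_{k-1}=\infty$.
  The function $\Phi(m):=\phi(m)-m\phi_+(m)$ is nonnegative,
  increasing, and right-continuous, with $\dd\Phi(u)=-u\,\dd\phi_+(u)$.
  Hence $\int_{(m,\infty)}u^{-1}\dd\Phi(u)=\phi_+(m)$, and concavity gives
  \[
    G(m,y)\le U(m,y)\le\phi(m)+\phi_+(m)(y-m)=\Phi(m)+y\phi_+(m),
  \]
  which is \eqref{eq:current}.
  Finally, $\phi(y)/y$ has derivative $-\Phi(y)/y^2$ almost everywhere
  and tends to $0$, so
  \[
    \phi(y)=y\int_y^\infty\frac{\Phi(u)}{u^2}\,\dd u=\Expect\Phi(ye^{\xi_k}),
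    \qquad y\ge1.
  \]
  Therefore $\Expect\Phi(Y_k)=\Expect\phi(Y_{k-1})\le1$.
\end{proof}

Theorem~\ref{thm:main} is useful even when Sceptic announces no studies,
since Rival Sceptic can invent them.
Fix integers $1\le k\le\ell$.
Let $L_n$ be the largest of the products $\prod_{i\le t,\,i\notin I}r_i$,
where $t\le n$ and $I\subseteq\{1,\ldots,t\}$ has at most $\ell$ elements
and is a union of at most $k$ stretches of consecutive rounds.
Let $C(k,\ell)$ be the infimum of the constants $C>0$ such that,
for every increasing $\Phi\ge0$ satisfying \eqref{eq:fixed},
Rival Sceptic can ensure $\K'_n\ge\Phi(L_n)/C$ for all $n$.

\begin{corollary}\label{cor:stretches}
  We have $C(1,\ell)=\ell$ and, in general,
  \[
    \binom{\ell}{k}\le C(k,\ell)\le\sqrt{8k}\,\binom{\ell}{k}.
  \]
\end{corollary}

\begin{proof}
  Imagine that a study is closed after each round independently
  with probability $q:=k/\ell$,
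  and let Rival Sceptic average the moves of Theorem~\ref{thm:main},
  with $F_k=\Phi$ and the other $F_j$ zero, over these decisions.
  At each round this is a finite average,
  so it defines a legal deterministic strategy.
  Take $t$ and $I$ attaining $L_n$,
  and cut $I$ into exactly $j:=\min(k,|I|)$ stretches, which may be adjacent.
  With probability $q^j(1-q)^{|I|-j}\ge q^k(1-q)^{\ell-k}$
  each stretch is a final segment of a study, and then $\K^{(k)}_t\ge L_n$.
  So $\K'_n\ge q^k(1-q)^{\ell-k}\Phi(L_n)$.
  For $k=\ell$ the coefficient is $1$.
  For $k<\ell$ we use the standard estimate
  $\binom{\ell}{k}q^k(1-q)^{\ell-k}\ge(8\ell q(1-q))^{-1/2}$
  \cite[Lemma~17.5.1]{CT}.
  When $k=1$, close the studies instead at the rounds
  in a uniformly random residue class modulo $\ell$.
  A stretch of length at most $\ell$ is then a final segment with probability $1/\ell$.

  For the lower bound, fix $Q>1$.
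  A \emph{long shot} is a fair round with $r_n=Q$ with probability $1/Q$
  and $r_n=0$ otherwise.
  Repeat the following $k$ times:
  play slow rounds until a loss, and then long shots until a win.
  Afterwards play slow rounds.
  The losses in the $k$ repetitions form $k$ stretches.
  There are $\binom{\ell}{k}$ sequences of $k$ stretch lengths with sum at most $\ell$,
  and each has probability at least $Q^{-k}(1-1/Q)^{\ell-k}$,
  independently of the slow rounds.
  If one of them occurs, then eventually $L_n\ge Q^ke^{\delta N_k}$,
  where $N_k$ is computed from the slow rounds.
  Take $\Phi(y):=\III_{\{y\ge u\}}/\Prob\{Y_k\ge u\}$.
  Since $\Expect\K'_n\le1$, letting $n\to\infty$ and then $\delta\to0$ gives
  \[
    C(k,\ell)\ge\binom{\ell}{k}Q^{-k}\Bigl(1-\frac1Q\Bigr)^{\ell-k}
    \frac{\Prob\{Y_k\ge uQ^{-k}\}}{\Prob\{Y_k\ge u\}}.
  \]
  As $u\to\infty$, the last fraction tends to $Q^k$,
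  because $\Prob\{Y_k\ge u\}\sim(\ln u)^k/(k!\,u)$.
  Now let $Q\to\infty$.
\end{proof}

Thus the power of the logarithm in \eqref{eq:fixed} is set by the number of stretches,
and their total length affects only the constant.
We have not determined $C(k,\ell)$ exactly for $1<k<\ell$.

\section{Combining two degrees of exaggeration}
\label{sec:joint}

Theorem~\ref{thm:main} would have a simple explanation
if the exaggerated records could always be coupled with a Poisson process
so that $\M^{(k)}_n\le Y_k$ for all $k$.
The following example rules this out already for $k\in\{0,1\}$.

\begin{proposition}
  There is a function $H:[1,\infty)^2\to[0,\infty)$, increasing in both arguments,
  such that $\Expect H(Y_0,Y_1)=1$ and yet for no $\epsilon>0$ can Rival Sceptic ensure
  \begin{equation}\label{eq:joint}
    \K'_n\ge\epsilon H\bigl(\M^{(0)}_n,\M^{(1)}_n\bigr)\quad\text{for all }n,
  \end{equation}
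  even if every study has one round.
\end{proposition}

\begin{proof}
  For an integer $N\ge2$, lack of memory gives
  \[
    \Prob\{Y_0\ge2^N,\ Y_1\ge N2^N\}=2^{-N}\Prob\{Y_1\ge N\}=\frac{1+\ln N}{N2^N}.
  \]
  Set
  \[
    H_N(y_0,y_1):=\frac{N2^N}{1+\ln N}\,\III_{\{y_0\ge2^N,\ y_1\ge N2^N\}},
    \qquad
    H:=\sum_{j=1}^\infty2^{-j}H_{4^j}.
  \]
  At each point only finitely many terms are nonzero, and $\Expect H(Y_0,Y_1)=1$.

  Consider fair rounds in which $r_n=2$ with probability $p:=(N-1)/(2N-1)$
  and $r_n=1/N$ otherwise.
  If the first loss occurs in round $i\le N$, Sceptic is left with $2^{i-1}/N$.
  He then makes one fair all-or-nothing bet that raises his capital to $2^N$ if he wins.
  A win gives $\M^{(0)}\ge2^N$ and, on deleting the loss, $\M^{(1)}\ge N2^N$.
  The probability of all this is
  \[
    \sum_{i=1}^Np^{i-1}(1-p)\frac{2^{i-1}}{N2^N}
    =2^{-N}\bigl(1-(2p)^N\bigr)
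    \ge2^{-N}\bigl(1-e^{-1/2}\bigr)>\frac{2^{-N}}3,
  \]
  where we used $(1-p)/N=1-2p=1/(2N-1)$.
  With $N=4^j$, taking expectations in \eqref{eq:joint} at time $N+1$ gives
  \[
    1\ge\frac{\epsilon\,2^j}{3(1+j\ln4)},
  \]
  which is false for large $j$.
\end{proof}

The Poisson process therefore gives the exact worst case for the event
that some exaggerated record reaches its threshold,
but it can understate by an unbounded factor the probability that two of them do.
We do not know how to characterize the guarantees that depend jointly on several records.

\begin{thebibliography}{99}

\bibitem{CR}
Y.~J. Choe and A.~Ramdas.
Combining evidence across filtrations.
arXiv:2402.09698, 2024.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem{lookbacks}
A.~P. Dawid, S.~de Rooij, P.~Gr\"unwald, W.~M. Koolen, G.~Shafer, A.~Shen,
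N.~Vereshchagin, and V.~Vovk.
Probability-free pricing of adjusted American lookbacks.
arXiv:1108.4113, 2011.

\bibitem{insuring}
A.~P. Dawid, S.~de Rooij, G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk.
Insuring against loss of evidence in game-theoretic probability.
\emph{Statistics and Probability Letters}, 81:157--162, 2011.
arXiv:1005.1811.

\bibitem{DS}
L.~E. Dubins and L.~J. Savage.
\emph{How to Gamble If You Must}.
McGraw-Hill, 1965.

\bibitem{EFKT}
R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin.
Optimal search and one-way trading online algorithms.
\emph{Algorithmica}, 30:101--139, 2001.

\bibitem{safe}
P.~Gr\"unwald, R.~de Heide, and W.~M. Koolen.
Safe testing.
\emph{Journal of the Royal Statistical Society B}, 86:1091--1128, 2024.

\bibitem{KV}
W.~M. Koolen and V.~Vovk.
Buy low, sell high.
\emph{Theoretical Computer Science}, 558:144--158, 2014.

\bibitem{SSVV}
G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk.
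Test martingales, Bayes factors and p-values.
\emph{Statistical Science}, 26:84--101, 2011.

\bibitem{SV}
G.~Shafer and V.~Vovk.
\emph{Probability and Finance: It's Only a Game!}
Wiley, 2001.

\bibitem{carefree}
Y.~Tavyrikov, J.~J. Goeman, and R.~de Heide.
Carefree multiple testing with e-processes.
arXiv:2501.19360, 2025.

\bibitem{TGH}
Y.~Tavyrikov, J.~J. Goeman, and R.~de Heide.
E-processes in a common filtration: a dependence structure for merging p-values.
arXiv:2612.26661, 2026.

\bibitem{ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
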